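\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}

\title{Deconvolution in a delay equation with small noise:\\ the minimax rate depends on the radius of the ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of the weight function $f$ in the delay equation $dX=(X\star f)\,dt+\sigma n^{-1/2}dW$, started from a known smooth segment and observed for a fixed time longer than the delay. This is a deconvolution problem whose random filter depends on the noise and on the target, a case left open by Willer (2005). We show that the minimax exponent over a Besov ball depends on its radius. Three critical radii delimit four ranges. For the $L^2$ loss over $B^s_{2,q}(0,1)$, $s>1/2$, the minimax rates inside these ranges are successively
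$$n^{-s/(2s+5)},\qquad n^{-s/(2s+7)},\qquad n^{-s/(2s+10)},\qquad 1 .$$
The last range, where uniformly consistent estimation is impossible, is never empty. There are polynomial initial segments for which all four ranges occur. We also find the rates for the $L^\rho$ loss, $1\le\rho<\infty$, over $B^s_{p,q}(0,1)$ with $p>1$ and $s>1/p$. They are exact up to constants, apart from a logarithm on the boundary between the regular and sparse cases.
\end{abstract}

\textit{Keywords:} Boundary layer; Deconvolution; Identifiability; Minimax risk; Random filter; Stochastic delay differential equation.

\section{Motivations and preliminaries}

\subsection{Random filters and delay equations}

Suppose that a function is convolved with a filter whose Fourier coefficients decay like $|l|^{-\nu}$, and is then observed in white noise of level $n^{-1/2}$. The minimax rate over a Besov ball is determined by $\nu$, the Besov indices and the loss, and the radius of the ball only enters the constants. See \citet{donoho} and \citet{jkpr} for deterministic operators. \citet{willer} established these rates for an observed random filter which is independent of the noise and does not depend on the target.

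In his Section 1.2, Willer also writes down a model in which the filter is the past of the observed process:
$$dX_n(t)=\Big(\int_0^r X_n(t-v)f(v)\,dv\Big)dt+\sigma n^{-1/2}dW(t),\qquad X_n=F\ \text{ on }[-r,0].$$
He points out that it resembles his deconvolution problem but is not covered by his theorems. We determine how far these theorems extend to it.

The answer depends on the size of the ball. Up to a first radius the deconvolution rates hold with $\nu=2$, and up to a second one they hold with $\nu=3$. After the second radius a new term appears, which comes from a boundary layer with ill-posedness $5$. After a third radius, which is always finite, the minimax risk does not tend to zero. The dependence of the filter on the noise turns out to be harmless. All these effects come from its dependence on $f$.

\subsection{Estimation in delay equations}

The closest nonparametric results are those of \citet{reiss02,reiss05}. There the noise level is fixed, the solution is stationary and the observation time tends to infinity. The rates are those of an inverse problem with $\nu=1$, which reflects the Brownian roughness of the path. When the noise is small, the information is carried instead by the noiseless path.

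Small noise inference for delay equations with finitely many parameters is studied in \citet{kmb}, \citet{kut94,kut20} and \citet{nemoto}. Minimum distance methods for delays have been considered by Mourid and his coauthors, and \citet{rao} estimates the trend nonparametrically. We have not found minimax rates for the weight function in this literature.

For deterministic equations, it is known that identifiability depends on which spectral modes are excited by the initial segment \citep{vl}. Our Lemma \ref{kernel} is of this kind. It links the kernel of a convolution operator to the common zeros of two entire functions, as does the continuous resultant of \citet{gh}. The main work here is quantitative. One of the two functions may have zeros which escape to infinity as $f$ varies, and these zeros change the rates. Our estimator follows the idea of \citet{nemirovski} of fitting the data in a multiscale norm, and the summation over resolution levels is the one of \citet{djkp}.

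\bigskip

The model and the critical radii are defined in Section 2, and the estimator in Section 3. Section 4 states the theorems, Section 5 treats some explicit initial segments, and Section 6 contains the proofs.

\section{The model}

We take the delay as the unit of time. Fix $T>1$, $\sigma>0$ and a known real function $F\in C^\infty([-1,0])$, and put $\eps=\sigma n^{-1/2}$. We observe the continuous solution of
\begin{equation}\label{model}
\begin{cases}
dX(t)=(X\star f)(t)\,dt+\eps\,dW(t), & t\in[0,T],\\
X(t)=F(t), & t\in[-1,0],
\end{cases}
\end{equation}
where $W$ is a standard Wiener process and $(X\star f)(t)=\int_0^1X(t-v)f(v)\,dv$. Its law is denoted by $P_f$. We write $Ju(t)=\int_0^tu$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ denote inequalities up to constants which do not depend on $n$, and $n$ is always assumed to be large.

\subsection{The target function}

Throughout the paper,
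$$1<p\le\infty,\qquad 1\le q\le\infty,\qquad \tau:=s-1/p>0,\qquad 1\le\rho<\infty .$$
A weight function has no reason to be periodic, so we use the real Besov space of the interval, $B=B^s_{p,q}(0,1)$. Let $(\psi_{j,k})_{j\ge j_0}$, $j_0\ge2$, be an orthonormal wavelet basis of $L^2(0,1)$ as in \citet{cdv}, with regularity and number of vanishing moments larger than $s+4$. The scaling functions are counted in level $j_0$. For a function $u$ on $[0,1]$ let $u_j=\sum_k\beta_{j,k}\psi_{j,k}$ be its component at level $j$. For $1\le r\le\infty$ and $i\le3$,
$$\|u_j\|_r\asymp2^{j(1/2-1/r)}\|\beta_{j,\cdot}\|_{\ell_r},\qquad \|u_j^{(i)}\|_r\lesssim2^{ij}\|u_j\|_r,$$
where $\|\cdot\|_r$ is the norm of $L^r(0,1)$. The norm of $B$ is written without a subscript:
$$\|u\|=\big\|\big(2^{j(s+1/2-1/p)}\|\beta_{j,\cdot}\|_{\ell_p}\big)_j\big\|_{\ell_q}.$$
The ball $M(R)=\{f:\|f\|\le R\}$ is compact in $C[0,1]$. For $R>0$ we study
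$$\cR_n(R)=\inf_{\hat f}\ \sup_{f\in M(R)}E_f\|\hat f-f\|_\rho ,$$
the infimum being over all estimators based on $X$.

\subsection{The filter}

Let $x_f$ be the solution of \eqref{model} on $[-1,\infty)$ for $\eps=0$. At time $0$ its first two derivatives jump by
$$c_1(f)=(F\star f)(0)-F'(0),\qquad c_2(f)=(F'\star f)(0)-F''(0).$$

\begin{definition}
We consider three subsets of $B$.
\begin{itemize}
\item $\cK$ is the set of $f$ for which $c_1(f)=0$, so that $x_f$ has no kink.
\item $\cS$ is the set of $f$ for which $x_f$ also solves a renewal equation: $x_f+x_f\star g=0$ on $[0,\infty)$ for some $g\in L^1(0,1)$.
\item $\cD$ is the set of $f$ for which $x_f\star h=0$ on $[0,\infty)$ for some $h\in B\setminus\{0\}$. Equivalently, $x_{f+h}=x_f$.
\end{itemize}
The critical radii $0\le R_1\le R_2\le R_3$ are
$$R_1=\inf_{f\in\cK\cup\cD}\|f\|,\qquad R_2=\inf_{f\in(\cK\cap\cS)\cup\cD}\|f\|,\qquad R_3=\inf_{f\in\cD}\|f\| .$$
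\end{definition}

These radii depend on $F$ and on the norm of $B$, but not on $T$, $\sigma$ or $\rho$.

\section{The estimator}

Put $d_n=n^{-1/(2\tau+11)}$. For a continuous path $V$ on $[0,T]$ let $\xi_{j,k}=\int_0^1\psi_{j,k}\,dV$, and define the seminorm
$$N_n(V)=\sup_{j\ge j_0,\ r\ge2}\frac{\|\xi_{j,\cdot}\|_{\ell_r}}{\sqrt r\,2^{j/r}}
+\sup_{0\le t\le T}|V(t)-V(0)|
+\sup_{0\le t\le1}\frac{|V(1)-V(1-t)|}{d_n^{1/2}+t\,d_n^{-1/2}} .$$
The estimator $\hat f_n$ is an element of $M(R)$ such that
\begin{equation}\label{estimator}
N_n\big(X-J(X\star\hat f_n)\big)\le\inf_{g\in M(R)}N_n\big(X-J(X\star g)\big)+\eps .
\end{equation}
Since $N_n(Ju)\lesssim\sup_{[0,T]}|u|$, the criterion is continuous in $g$ for the uniform norm. A measurable choice is therefore the first element satisfying \eqref{estimator} in a fixed uniformly dense sequence of $M(R)$. The estimator uses the ball $M(R)$. It uses neither $\rho$ nor the critical radii.

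\section{Main results}

The deconvolution rate of \citet{willer} for the ill-posedness $\nu$ is
$$\varphi_n(\nu)=\max\Big\{n^{-\frac{s}{2s+2\nu+1}},\ \Big(\frac{\log n}{n}\Big)^{\frac{s-1/p+1/\rho}{2s+2\nu+1-2/p}}\Big\}.$$
The parameters are called regular, critical or sparse for $\nu$ when $\frac{2s+2\nu+1}{\rho}-\frac{2\nu+1}{p}$ is respectively positive, zero or negative. The first term dominates exactly in the regular case. Put $\bar\varphi_n(\nu)=\varphi_n(\nu)\log n$ in the critical case and $\bar\varphi_n(\nu)=\varphi_n(\nu)$ otherwise. We need one further rate:
$$b_n=n^{-\frac{s-1/p+1/\rho}{2s+11-2/p}}=d_n^{\tau+1/\rho}.$$

\begin{theorem}\label{lower}
Under the assumptions of Section 2, the radius $R_3$ is finite and
\begin{align*}
\cR_n(R)&\gtrsim\varphi_n(2)&&\text{if }R>0,\\
\cR_n(R)&\gtrsim\varphi_n(3)&&\text{if }R>R_1,\\
\cR_n(R)&\gtrsim\max\{\varphi_n(3),b_n\}&&\text{if }R>R_2,\\
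\cR_n(R)&\gtrsim1&&\text{if }R>R_3.
\end{align*}
\end{theorem}

\begin{theorem}\label{upper}
Under the assumptions of Section 2, the estimator \eqref{estimator} satisfies
$$\sup_{f\in M(R)}E_f\|\hat f_n-f\|_\rho\lesssim
\begin{cases}
\bar\varphi_n(2)&\text{if }R<R_1,\\
\bar\varphi_n(3)&\text{if }R<R_2,\\
\max\{\varphi_n(3),b_n\}&\text{if }R<R_3.
\end{cases}$$
\end{theorem}

\begin{theorem}\label{example}
For all $s,p,q$ as in Section 2 and every $A>1$, there is a polynomial initial segment $F$ such that $R_1>0$, $R_2>AR_1$ and $R_3>AR_2$.
\end{theorem}

Thus the minimax exponent is known for every smooth initial segment and every radius other than $R_1,R_2,R_3$. We do not determine it at these three values. The only other gap is the logarithm in the critical case of the first two ranges. A logarithmic gap is present in the critical case of \citet{willer} too. For $p=\rho=2$ we get the four rates of the abstract. For $\rho=p$ in general, the third rate is $n^{-s/(2s+11-2/p)}$.

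The numbers $2$, $3$ and $5$ can be understood informally. At a high frequency $\lambda$ the filter $x_f$ acts like $(c_1\lambda+c_2)/\lambda^3$. This gives $\nu=2$ when there is a kink, and $\nu=3$ when the ball contains a weight which removes it. Near such a weight the symbol has a large real zero $-\mu=-c_2/c_1$, and a perturbation $e^{-\mu t}$ of $f$ produces only a smooth signal. If the weight is also in $\cS$, this signal can be cancelled. The perturbation is then seen only through its echo at time $1$, which is smoother by two more derivatives. Accordingly $b_n$ is the sparse rate for $\nu=5$, with no logarithm because the position of the perturbation is known.

One might expect further ranges, in which $c_1=c_2=0$ and the filter is smoother still. There are none. Lemma \ref{twozeros} shows that every weight with $c_1=c_2=0$ is a limit of weights which the noiseless path does not identify.

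\section{Examples}

On small balls the rate can be read from three numbers.

\begin{corollary}\label{small}
Let the assumptions of Section 2 hold.
\begin{enumerate}
\item If $F'(0)\ne0$, then $\varphi_n(2)\lesssim\cR_n(R)\lesssim\bar\varphi_n(2)$ for all small $R>0$.
\item If $F'(0)=0$ and $F(0)F''(0)\ne0$, then $\varphi_n(3)\lesssim\cR_n(R)\lesssim\bar\varphi_n(3)$ for all small $R>0$.
\item If $F'(0)=0$ and $F(0)F''(0)=0$, then $\cR_n(R)\asymp1$ for all $R>0$.
\end{enumerate}
\end{corollary}

Take $p=\rho=2$ and a small ball. The segment $F(t)=\sin t$ gives the rate $n^{-s/(2s+5)}$, and $F(t)=\cos t$ gives $n^{-s/(2s+7)}$. With $F(t)=1$ or $F(t)=t^2$ no estimator is uniformly consistent. The segments of Theorem \ref{example} are small affine perturbations of polynomials which, like $t^2$, have a double zero at the origin.

\section{Proofs of the lower and upper bounds}

\subsection{Properties of the noiseless filter}

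Functions on $[0,1]$ are extended by zero. We extend $F$ to an element of $C_c^\infty(\mathbb R)$ and put $x_f=F$ on $(-\infty,0]$. This does not change $x_f\star h$ on $[0,\infty)$ when $h$ is supported in $[0,1]$. All our distributions have supports bounded on the left, so their convolution is well defined and associative. The letter $D$ denotes the distributional derivative on $\mathbb R$, while primes denote piecewise derivatives. We write $u_+$ and $u_-$ for $u1_{(0,\infty)}$ and $u1_{(-\infty,0)}$.

Let $W^i$ be the Sobolev space $W^i_p(0,1)$ and let $m$ be the largest integer smaller than $s$. Then $W^{m+2}\subset B\subset W^m$ and $W^{m+1}\subset B^s_{p,\infty}$. We shall use
\begin{align}
\|h\|&\lesssim N^s\|h\|_p+N^{s-m-2}\|h\|_{W^{m+2}}&&(N\ge1),\label{scale}\\
\|a\star b\|_{W^i}&\lesssim\|a\|_{W^i}\|b\|_{W^{i-1}}&&(i\ge1).\label{volterra}
\end{align}
The first is the usual interpolation inequality. The second follows from the identity $(a\star b)^{(i)}=\sum_{l<i}a^{(l)}(0)b^{(i-1-l)}+a^{(i)}\star b$ on $(0,1)$.

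Put $L_f=D\delta_0-f$ and $G=F\star f-F'$. The function $G$ is smooth, $G(0)=c_1$, $G'(0)=c_2$, and
\begin{equation}\label{Lx}
L_f\star x_f=-G_- .
\end{equation}
The Laplace transforms of $L_f$ and $G_-$ are the entire functions
$$\chi_f(\lambda)=\lambda-\int_0^1e^{-\lambda t}f(t)\,dt,\qquad \Gamma_f(\lambda)=\int_{-\infty}^0e^{-\lambda t}G(t)\,dt .$$
The zeros of $\chi_f$ in $\operatorname{Re}\lambda\ge0$ have modulus at most $\|f\|_1$. When $\lambda\to\infty$ in the sector $\operatorname{Re}\lambda<0$, $|\operatorname{Im}\lambda|\le|\lambda|/2$, the functions $-\lambda e^{\lambda t}$, $t>0$, form an approximate identity. Hence, uniformly in $f\in B$,
\begin{equation}\label{chi}
\lambda e^\lambda\chi_f(\lambda)=\lambda^2e^\lambda+f(1)+o(1)\|f\| .
\end{equation}
For $\operatorname{Re}\lambda\le0$, $|\lambda|\ge1$ and $z=1/\lambda$, four integrations by parts give
\begin{equation}\label{Gamma}
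-\lambda\Gamma_f(\lambda)=c_1+c_2z+\omega(z),\qquad|\omega(z)|\lesssim|z|^2,\quad|\omega'(z)|\lesssim|z| .
\end{equation}
This is uniform when $f$ and $F$ stay in bounded subsets of $B$ and $C_c^\infty(\mathbb R)$.

\begin{lemma}\label{structure}
We have $D^3x_f=c_1D\delta_0+c_2\delta_0+k_f$, where $f\mapsto k_f$ is continuous from $C[0,1]$ to $L^\infty(-\infty,T)$. On $(-\infty,1)$,
$$k_f=F'''+c_1f+a_f,$$
where $a_f$ is a function on $[0,1]$ which is bounded in $W^{m+1}$ for $f\in M(R)$. If $f\in M(R)$ and $\|h\|\le1$, the restriction of $u=x_f\star h$ to $[0,1]$ satisfies
\begin{equation}\label{smooth}
\|u_j\|_p\lesssim(|c_1|+2^{-j})\,2^{-j(s+2)} .
\end{equation}
\end{lemma}

\begin{proof}
The function $y=x_f-F$ is continuous and vanishes on $(-\infty,0]$. It satisfies
$$y'=G_++f\star y,\qquad y''=(G')_++f\star y',\qquad y'''=(G'')_++c_1f+f\star y''.$$
This gives the formula for $D^3x_f$, with $a_f=G''+f\star y''$ on $[0,1]$. Continuity in $f$ follows from Gronwall's lemma. By \eqref{volterra} and induction, the first equation gives $y\in W^{m+2}$. The second then gives $y''\in W^{m+1}$, and so $a_f\in W^{m+1}$. All bounds are uniform on $M(R)$.

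On $[0,1]$, up to a quadratic polynomial with bounded coefficients,
$$u=c_1\big(J^2h+J^3(f\star h)\big)+J^3\big(c_2h+F'''\star h+a_f\star h\big).$$
Here $f\star h$ is bounded in $W^m$ and $a_f\star h$ in $W^{m+1}$. So the factor of $c_1$ is bounded in $B^{s+2}_{p,\infty}$ and the second term is bounded in $B^{s+3}_{p,\infty}$. This proves \eqref{smooth}.
\end{proof}

Consider the distributions $H=Dw$, where the complex function $w$ is zero on $(-\infty,0)$, integrable on $(0,1)$ and constant on $(1,\infty)$. For $u=x_f\star H$, Lemma \ref{structure} gives
\begin{equation}\label{basic}
D^2u=c_1Dw+c_2w+k_f\star w .
\end{equation}
Let $\cE_f$ be the space of those $H$ for which $u=0$ on $(0,1)$.

\begin{lemma}\label{kernel}
Let $f\in B$ satisfy $(c_1,c_2)\ne(0,0)$.
\begin{enumerate}
\item Every $H\in\cE_f$ has the form $b\delta_0+h$ with $h\in W^{m+1}$ and $h(1)=0$, and $x_f\star H=0$ on $[0,\infty)$. If $b=0$, the real and imaginary parts of $h$ are in $B$.
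\item If $f\in\cS$, then $\chi_f$ and $\Gamma_f$ have a common zero. If $f\in\cD$, they have two common zeros, counted with multiplicity.
\item If $f\in\cS\setminus\cD$, the function $g$ in the definition of $\cS$ belongs to $B\cap C^1[0,1]$ and satisfies $g(1)=0$ and $f=g(0)g-g'$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. By \eqref{basic}, $w\in W^1_1(0,1)$. When $c_1=0$ this uses $(a_f\star w)'=a_f(0)w+a_f'\star w$. So $H=b\delta_0+h+b'\delta_1$ with $h\in L^1$, and on $(0,1)$
$$c_1h'+c_2h=-F'''\star H-(c_1f+a_f)\star(b\delta_0+h).$$
The right side is bounded. If $c_1\ne0$ we get $h\in W^1$, and by \eqref{volterra} $h\in W^i$ implies $h\in W^{i+1}$ for $1\le i\le m$. If $c_1=0$ we get $h\in W^0$, and $h\in W^{i-1}$ implies $h\in W^i$ for $1\le i\le m+1$. In both cases $h\in W^{m+1}$.

The function $u=x_f\star H$ is continuous and vanishes on $[0,1]$. By \eqref{Lx} it solves $u'=f\star u$ on $(1,\infty)$, so it vanishes on $[0,\infty)$. Hence $c_1DH+c_2H=-k_f\star H$ is a bounded function near $1$, which forces $b'=0$. By \eqref{Lx} again,
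$$\Theta H:=DH-bL_f=h(0)\delta_0+(h'+bf)-h(1)\delta_1$$
belongs to $\cE_f$. What we have just proved, applied to $\Theta H$, gives $h(1)=0$. It also gives $h\in W^{m+2}$ when $b=0$.

2. The space $\cE_f$ is closed in $\mathbb C\times L^1$ and contained in $\mathbb C\times W^1$, so it is finite dimensional. If $f\in\cS\cup\cD$ it is not zero, and $\Theta$ has an eigenvector: $(D-\lambda)H=bL_f$. A nonzero polynomial in $D$ is injective on compactly supported distributions, so $b\ne0$. Moreover $u=x_f\star H$ has compact support and $(D-\lambda)u=-bG_-$. Taking Laplace transforms gives $\chi_f(\lambda)=\Gamma_f(\lambda)=0$.

If $f\in\cD$, then $\cE_f$ also contains a nonzero element with $b=0$, so $\dim\cE_f\ge2$. Choose a two-dimensional $\Theta$-invariant subspace, with characteristic polynomial $Q$, and a nonzero $H$ in it with $b=0$. The relation $Q(\Theta)H=0$ reads $Q(D)H=h(0)L_f$. As before $h(0)\ne0$, and $Q$ divides both $\chi_f$ and $\Gamma_f$.

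3. By part 1, $\cE_f$ is spanned by $H=\delta_0+g$. Hence $\Theta H=g(0)H$, that is $g'+f=g(0)g$. This equation gives the regularity of $g$.
\end{proof}

We also need a converse to part 3. Let $g\in C^1[0,1]$ satisfy $g(1)=0$ and $(F+F\star g)(0)=0$, and put $f=g(0)g-g'$. Then $L_f=(D-g(0))(\delta_0+g)$. So $y=x_f\star(\delta_0+g)$ solves $y'=g(0)y$ on $(0,\infty)$, with $y(0)=0$. Since $y'$ jumps by $c_1$ at the origin, we obtain
\begin{equation}\label{converse}
x_f\star(\delta_0+g)=(F+F\star g)_-,\qquad c_1(f)=-(F+F\star g)'(0).
\end{equation}

Finally, suppose that $F$ and $F'$ are linearly dependent on $[-1,0]$, that is $F(t)=\alpha e^{\beta t}$ there. Then $\cK$ is not empty, and $x_f(t)=\alpha e^{\beta t}$ on $[-1,\infty)$ for $f\in\cK$. It follows that $\cK\subset\cD$. We call this the \emph{exponential case}. Outside it, the functionals $\phi(1)$, $\phi'(1)$, $(F\star\phi)(0)$ and $(F'\star\phi)(0)$ are linearly independent on $C^\infty[0,1]$, and the last two are independent on $C_c^\infty(0,1)$.

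\subsection{Lower bounds}

\subsubsection{Two constructions}

We denote by $\overline\cD$ the closure of $\cD$ in $B$.

\begin{lemma}\label{twozeros}
If $f_0\in B$ and $c_1(f_0)=c_2(f_0)=0$, then $f_0\in\overline\cD$. Moreover $R_3<\infty$.
\end{lemma}

\begin{proof}
Both claims are clear in the exponential case, which we exclude. There is then a smooth $f_0$ with $c_1=c_2=0$, so the second claim follows from the first. After an arbitrarily small perturbation preserving $c_1$ and $c_2$, we may assume that $f_0(1)\ne0$.

The function $\chi_{f_0}$ has infinitely many zeros. Otherwise, by Hadamard's theorem, it would be a polynomial times an exponential. Since $\chi_{f_0}(\lambda)-\lambda\to0$ as $\lambda\to+\infty$, this would give $f_0=0$. By \eqref{chi}, the large zeros satisfy $\operatorname{Re}\lambda<0$ and $|\operatorname{Im}\lambda|>|\lambda|/2$. Let $\lambda$ tend to infinity through these zeros, and put $Q(D)=(D-\lambda)(D-\bar\lambda)$.

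Choose $\zeta_1,\zeta_2\in C_c^\infty(0,1)$ dual to the functionals $(F\star\cdot)(0)$ and $(F'\star\cdot)(0)$. The functions $|\lambda|^{-2}Q(D)\zeta_i$ converge to $\zeta_i$ in $B$. So suitable real combinations $\phi_1,\phi_2$ of them are exactly dual to these functionals and stay bounded in $B$. Their Laplace transforms vanish at $\lambda$. For $f=f_0+\theta_1\phi_1+\theta_2\phi_2$ we therefore have $\chi_f(\lambda)=0$, and by \eqref{Gamma}
$$-\lambda^2\Gamma_f(\lambda)=\theta_1\lambda+\theta_2+O(|\lambda|^{-1}).$$
The remainder is an affine function of $(\theta_1,\theta_2)$ whose coefficients are $O(|\lambda|^{-1})$. The numbers $\lambda/|\lambda|$ and $1$ are uniformly independent over $\mathbb R$. Hence there are real $\theta_1,\theta_2=O(|\lambda|^{-1})$ for which $\Gamma_f(\lambda)=0$. For this choice $f\to f_0$ in $B$.

It remains to see that $f\in\cD$. Let $\Delta(t)=(e^{\lambda t}-e^{\bar\lambda t})1_{t>0}/(\lambda-\bar\lambda)$ and $h=\Delta\star L_f$. Then $h$ is a real function with $h(0+)=1$. It vanishes on $(1,\infty)$ because $\chi_f(\lambda)=\chi_f(\bar\lambda)=0$. On $(0,1)$ it solves $Q(D)h=-f$, so $h\in W^{m+2}\subset B$. Finally $x_f\star h=-\Delta\star G_-$ vanishes on $[0,\infty)$ because $\Gamma_f(\lambda)=\Gamma_f(\bar\lambda)=0$.
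\end{proof}

\begin{lemma}\label{layer}
Let $f_0\in(\cK\cap\cS)\setminus\cD$ with $c_2(f_0)\ne0$. For all large $\mu$ there are $f_\mu,h_\mu\in B$ such that
$$\|f_\mu-f_0\|\lesssim\mu^{-1},\quad\|h_\mu\|\lesssim\mu^{\tau+1},\quad\|h_\mu\|_\rho\gtrsim\mu^{1-1/\rho},\quad\|x_{f_\mu}\star h_\mu\|_{L^2(0,T)}\lesssim\mu^{-9/2}.$$
If in addition $f_0(1)=0$, then $f_0\in\overline\cD$.
\end{lemma}

\begin{proof}
We are not in the exponential case. Let $g_0$ be given by part 3 of Lemma \ref{kernel}. By the definition of $\cS$ and \eqref{converse}, $F+F\star g_0$ and its derivative vanish at $0$. Choose $\phi_1,\phi_2\in C^\infty[0,1]$ with $\phi_i(1)=(F\star\phi_i)(0)=0$ and
$$(F'\star\phi_1)(0)=\phi_2'(1)=1,\qquad(F'\star\phi_2)(0)=\phi_1'(1)=0 .$$
For small $\theta\in\mathbb R^2$ put $g=g_0+\theta_1\phi_1+\theta_2\phi_2$ and $f=g(0)g-g'$, so that $\|f-f_0\|\lesssim|\theta|$. Let
$$e_\mu(t)=\mu e^{-\mu t}1_{t>0},\qquad H=e_\mu+e_\mu\star g .$$
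For $t\ge1$ we have $H(t)=H(1)e^{-\mu(t-1)}$. By \eqref{converse}, for $t>0$,
$$(x_f\star H)(t)=I\,e_\mu(t),\qquad I=\int_{-\infty}^0e^{\mu v}(F+F\star g)(v)\,dv .$$
Integrating by parts and using $g_0'(1)=-f_0(1)$, we find
\begin{equation}\label{two}
\mu^2I=-\theta_1+O(\mu^{-1}),\qquad \mu H(1)=f_0(1)-\theta_2+o(1).
\end{equation}
The remainders are affine in $\theta$, with coefficients of the indicated order.

The restriction of $H$ to $(0,1)$ has norm $O(\mu^{\tau+1})$ in $B$. For $e_\mu$ this follows from \eqref{scale}. For $e_\mu\star g$, extend $g$ boundedly to $\bar g\in B^s_{p,q}(\mathbb R)$. Then $e_\mu\star\bar g$ is bounded in that space, and on $(0,1)$ it differs from $e_\mu\star g$ by a bounded multiple of $e^{-\mu t}$.

If $f_0(1)=0$, then by \eqref{two} the linear system $I=H(1)=0$ has a solution $\theta=o(1)$. The function $H$ is then nonzero and supported in $[0,1]$, and $x_f\star H=0$ on $[0,\infty)$. So $f\in\cD$, which proves the last claim.

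In general, take $\theta_2=0$, solve $I=0$ with $\theta_1=O(\mu^{-1})$, and call the resulting weight $f_\mu$. Then $c_1(f_\mu)$ and $H(1)$ are both $O(\mu^{-1})$. To remove the tail of $H$, fix $\Omega\in C^\infty(\mathbb R)$ with $\Omega(t)=0$ for $t\le-1$ and $\Omega(t)=e^{-t}$ for $t\ge0$, and put
$$h_\mu(t)=H(t)+H(1)\,\Omega'''(\mu(t-1)).$$
This function is supported in $[0,1]$, and $\|h_\mu\|\lesssim\mu^{\tau+1}$ by \eqref{scale}. On $(0,1/\mu)$ we have $h_\mu\gtrsim\mu$, which gives the lower bound on $\|h_\mu\|_\rho$. On $(0,T)$,
$$x_{f_\mu}\star h_\mu=H(1)\,\mu^{-3}\,(D^3x_{f_\mu})\star\Omega(\mu(\cdot-1)).$$
By Lemma \ref{structure}, the $L^2(0,T)$ norm of this function is $\lesssim\mu^{-4}(|c_1(f_\mu)|\mu+1)\mu^{-1/2}\lesssim\mu^{-9/2}$.
\end{proof}

By Lemmas \ref{twozeros} and \ref{layer}, every $f_0$ with $\|f_0\|<R_3$ lies outside $\cD$ and is of one of three types:
\begin{center}
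\begin{tabular}{ll}
type I: & $c_1(f_0)\ne0$;\\
type II: & $c_1(f_0)=0$, \ $c_2(f_0)\ne0$, \ $f_0\notin\cS$;\\
type III: & $c_1(f_0)=0$, \ $c_2(f_0)\ne0$, \ $f_0\in\cS$, \ $f_0(1)\ne0$.
\end{tabular}
\end{center}

\subsubsection{Proof of Theorem \ref{lower}}

Under $P_f$ we have $X=x_f+\eps Z$, where $Z=0$ on $[-1,0]$. By Gronwall's lemma,
\begin{equation}\label{Z}
\sup_{[0,T]}|Z|\le e^{T\|f\|_1}\sup_{[0,T]}|W| .
\end{equation}
Let $f,f+h\in M(R)$. By Girsanov's theorem \citep[Chapter 7]{ls}, the Kullback divergence $K(P_{f+h},P_f)$ equals $E_{f+h}\|X\star h\|^2_{L^2(0,T)}/(2\eps^2)$. The difference $y=x_{f+h}-x_f$ solves $y'=y\star(f+h)+x_f\star h$, so $\sup_{[0,T]}|y|\lesssim\|x_f\star h\|_{L^2(0,T)}$. Hence
\begin{equation}\label{KL}
K(P_{f+h},P_f)\lesssim n\|x_f\star h\|^2_{L^2(0,T)}+\|h\|_1^2 .
\end{equation}
We use the following standard facts \citep[Theorems 2.2 and 2.5]{tsybakov}. Suppose that $f^0,\dots,f^l\in M(R)$ are at mutual $L^\rho$ distance at least $\delta$. Then $\cR_n(R)\gtrsim\delta$ if $l=1$ and $K(P_{f^1},P_{f^0})$ is bounded, or if $l\ge2$ and $K(P_{f^i},P_{f^0})\le(\log l)/10$ for all $i$.

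\medskip\noindent\textit{Large balls.}
If $R>R_3$, take $f\in\cD$ with $\|f\|<R$. There is a fixed $h\ne0$ with $f+h\in M(R)$ and $x_f\star h=0$ on $[0,T]$. The divergence \eqref{KL} is bounded, so $\cR_n(R)\gtrsim1$. From now on we may assume that $R\le R_3$.

\medskip\noindent\textit{Regular and sparse terms.}
Take $\nu=2$ and $f_0=0$. If $R>R_1$, take instead $\nu=3$ and $f_0\in\cK$ with $\|f_0\|<R$. In both cases $D^\nu x_{f_0}$ is a finite measure on $(-\infty,T)$. So $\|x_{f_0}\star\phi^{(\nu)}\|_{L^2(0,T)}\lesssim\|\phi\|_2$ for all $\phi\in C_c^\infty(0,1)$. Fix a nonzero $\zeta\in C_c^\infty(0,1)$ and a small $\gamma>0$, and put $\zeta_k(t)=\zeta^{(\nu)}(Nt-k)$ for $0\le k<N$.

First let $N\asymp n^{1/(2s+2\nu+1)}$, and consider $f_0+\gamma N^{-s}\sum_k\alpha_k\zeta_k$. Here $\alpha$ runs through a Varshamov--Gilbert subset of $\{0,1\}^N$, which contains $0$ and at least $2^{N/8}$ other words, all at mutual Hamming distance at least $N/8$. These weights are in $M(R)$ by \eqref{scale}. Their mutual distances are $\gtrsim\gamma N^{-s}$, and their divergences from $f_0$ are $\lesssim\gamma^2(nN^{-2s-2\nu}+1)\lesssim\gamma^2N$. This gives the first term of $\varphi_n(\nu)$.

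Next let $N\asymp(n/\log n)^{1/(2\tau+2\nu+1)}$, and consider $f_0$ and the $N$ weights $f_0+\gamma N^{-\tau}\zeta_k\in M(R)$. Their distances are $\gtrsim\gamma N^{-\tau-1/\rho}$, and the divergences are $\lesssim\gamma^2(nN^{-2\tau-2\nu-1}+1)\lesssim\gamma^2\log N$. This gives the second term.

\medskip\noindent\textit{Boundary term.}
If $R_2<R\le R_3$, there is $f_0\in\cK\cap\cS$ with $\|f_0\|<R$, and it is of type III. Apply Lemma \ref{layer} with $\mu=1/d_n$. For small $\gamma$, the weights $f_\mu$ and $f_\mu+\gamma\mu^{-\tau-1}h_\mu$ are in $M(R)$. Their divergence is $\lesssim n\mu^{-2\tau-11}+1=2$, and their distance is $\gtrsim\mu^{-\tau-1/\rho}=b_n$. \qed

\subsection{Upper bounds}

\subsubsection{Summation over levels}

\begin{lemma}\label{sum}
Let $\nu\in\{2,3\}$ and $\nu'=\nu+1/2$. Suppose that $y_j$ lies in the span of level $j$ and that
$$\|y_j\|_p\lesssim2^{-js},\qquad\|y_j\|_\infty\lesssim\eps\sqrt j\,2^{j\nu'},\qquad\|y_j\|_r\le C_r\,\eps\,2^{j\nu'}\quad(1\le r<\infty).$$
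Then $\sum_j\|y_j\|_\rho\lesssim\bar\varphi_n(\nu)$.
\end{lemma}

\begin{proof}
In the regular case, split the sum where $2^{-js}\asymp\eps2^{j\nu'}$. Below this level use $r=\rho$. Above it use $\|y_j\|_\rho\le\|y_j\|_p$ if $\rho\le p$. If $\rho>p$, use H\"older's inequality $\|y_j\|_\rho\le\|y_j\|_p^\theta\|y_j\|_r^{1-\theta}$. As $r\to\infty$ the exponent $\theta$ tends to $p/\rho$, so we can fix $r$ with $s\theta>\nu'(1-\theta)$. Both sums are geometric and of order $\eps^{s/(s+\nu')}$.

In the other cases $\rho>p$, and we split where $2^{-j\tau}\asymp\eps\sqrt{\log n}\,2^{j\nu'}$. Above this level $\|y_j\|_\rho\lesssim2^{-j(\tau+1/\rho)}$. Below it
$$\|y_j\|_\rho\lesssim2^{-jsp/\rho}\big(\eps\sqrt{\log n}\,2^{j\nu'}\big)^{1-p/\rho}.$$
At the splitting level both bounds are of order $\varphi_n(\nu)$. The second one grows geometrically with $j$ in the sparse case and is constant in the critical case.
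\end{proof}

\subsubsection{A locally uniform stability estimate}

\begin{proposition}\label{stability}
Let $R>0$ and let $f_0\in M(R)\setminus\cD$ be of type I, II or III. There is a neighbourhood $\cV$ of $f_0$ in $M(R)$, for the uniform norm, with the following property. Uniformly over $f\in\cV$ and over $h$ with $\|h\|\le1$ and $N_n(J(x_f\star h))\le\eps$,
$$\|h\|_\rho\lesssim
\begin{cases}
\bar\varphi_n(2)&\text{for type I},\\
\bar\varphi_n(3)&\text{for type II},\\
\bar\varphi_n(3)+b_n&\text{for type III}.
\end{cases}$$
\end{proposition}

\begin{proof}
Write $u=x_f\star h$, $w=Jh$, $k=k_f$ and $c_i=c_i(f)$. The first term of $N_n$, used with a fixed $r$ and with $r=j$, gives
\begin{equation}\label{noise}
\|u_j\|_r\le C_r\,\eps\,2^{j/2}\quad(r<\infty),\qquad\|u_j\|_\infty\lesssim\eps\sqrt j\,2^{j/2}.
\end{equation}

\noindent\textit{Type I.} The operator $h\mapsto x_{f_0}\star h$ from $L^\rho$ to $W^2_\rho(0,1)$ is injective, by Lemma \ref{kernel}. By \eqref{basic}, its second derivative is $c_1(f_0)h$ plus a compact operator on $L^\rho$. It is therefore bounded below. The operator depends continuously on the weight, so $\|h\|_\rho\lesssim\|u\|_{W^2_\rho}\lesssim\sum_j2^{2j}\|u_j\|_\rho$ for $f$ near $f_0$. We conclude by Lemma \ref{sum} with $y_j=2^{2j}u_j$, using \eqref{smooth} and \eqref{noise}.

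\medskip\noindent\textit{Types II and III: notation.} We take $\cV$ so small that $|c_2|\asymp1$ and $\eta:=|c_1/c_2|\le1$ on it. Shrinking $\cV$ further makes $\eta$ uniformly small and does not increase any constant. Put
$$d=(\log n/n)^{1/(2\tau+7)}\ \text{ for type II},\qquad d=d_n\ \text{ for type III}.$$
We have to show that $\|h\|_\rho\lesssim\bar\varphi_n(3)+d^{\tau+1/\rho}$. By \eqref{smooth} and \eqref{noise},
\begin{equation}\label{block}
\|u_j\|_\infty\lesssim\min\big\{\eps\sqrt j\,2^{j/2},\ (\eta+2^{-j})2^{-j(\tau+2)}\big\}.
\end{equation}
For both types $\eps\sqrt{\log n}\lesssim d^{\tau+7/2}$. Splitting the levels at $2^{-j}\asymp d$ therefore gives
\begin{equation}\label{sup}
\|u^{(i)}\|_\infty\lesssim(\eta+d)\,d^{\tau+2-i},\qquad i=0,1,2 .
\end{equation}
On an interval $I\subset[0,1]$ of length $\ell$, the function $h$ is uniformly within $C\ell^\tau$ of a polynomial of degree at most $m+1$. The equivalence of norms on polynomials yields
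\begin{equation}\label{whitney}
\sup_I|h|\lesssim\ell^{-1}\sup_{t,t'\in I}|w(t)-w(t')|+\ell^\tau .
\end{equation}

Let $\bar p=\min(p,2)>1$ and introduce the weak norm
$$|h|_*=\|w\|_{\bar p}+|w(1)| .$$
The functions $k_f$, $f\in M(R)$, form a compact subset of $L^r(-\infty,1)$ for every finite $r$. So the functions $k\star w$ with $|h|_*\le1$ are uniformly bounded and equicontinuous on $[0,1]$. Put $U=F\star h$, which equals $u$ on $(-\infty,0]$. Each derivative of $U$ is $O(|h|_*)$ on $\mathbb R$. Since $u\in C^1(\mathbb R)$,
\begin{equation}\label{U}
U(0)=u(0),\qquad U'(0)=u'(0),\qquad U''(0)=(k\star w)(0).
\end{equation}

Let $t_0=0$ if $c_1c_2\ge0$ and $t_0=1$ otherwise. For $\eta>0$ let $Sv$ be the solution of $c_1y'+c_2y=v$ on $[0,1]$ with $y(t_0)=0$. For $\eta=0$ let $Sv=v/c_2$. The homogeneous solution $e^{-|t-t_0|/\eta}$ decays away from $t_0$, so $S$ has norm at most $1/|c_2|$ on every $L^r$. By \eqref{basic},
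\begin{equation}\label{solve}
w=w(t_0)+S\big(u''-k\star w-c_2w(t_0)\big),
\end{equation}
and in particular
\begin{equation}\label{w}
\|w\|_r\lesssim\|u''-k\star w\|_r+|w(1)|,\qquad1\le r\le\infty .
\end{equation}

\medskip\noindent\textit{Step 1: an estimate in the weak norm.} If $\cV$ is small enough, then for all $f\in\cV$ and all $h\in B$,
\begin{equation}\label{weak}
|h|_*\lesssim\|u\|_{W^2_{\bar p}}\ \text{ for type II},\qquad
|h|_*\lesssim\|u\|_{W^2_{\bar p}}+|U''(0)|\ \text{ for type III}.
\end{equation}
Suppose not. Then there are $f^i\to f_0$ and $h^i$ with $|h^i|_*=1$ for which the right side tends to zero. Along a subsequence, $w^i$ converges weakly in $L^{\bar p}(0,1)$ and $w^i(1)$ converges. These limits define a function $w^\infty$ which is constant on $(1,\infty)$, and $k_{f^i}\star w^i\to k_{f_0}\star w^\infty$ uniformly on $[0,1]$. Passing to the limit in $u^i=x_{f^i}'\star w^i$ shows that $H=Dw^\infty$ is in $\cE_{f_0}$.

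By Lemma \ref{kernel}, $H$ is the sum of an atom $b\delta_0$ and a function. For type II, $b=0$ because $f_0\notin\cS$. For type III, \eqref{basic} shows that the second derivative of $x_{f_0}\star H$ jumps by $c_2(f_0)b$ at the origin. Its right limit is $0$ and its left limit is $\lim(U^i)''(0)=0$, so again $b=0$. As $f_0\notin\cD$, we get $H=0$ and $w^\infty=0$. Now \eqref{w} gives $|h^i|_*\to0$, a contradiction.

\medskip\noindent\textit{Step 2: the additional term for type III.} Let $\theta>0$. We show that if $\cV$ is small enough and $n$ is large enough, then
\begin{equation}\label{U2}
|U''(0)|\le\theta|h|_*+C_\theta\,d^{\tau+1}.
\end{equation}

(a) Suppose that $\eta\le d$. Then $\|u''\|_\infty\lesssim d^{\tau+1}$ by \eqref{sup}, and $\|w\|_\infty\lesssim d^{\tau+1}+|h|_*$ by \eqref{w}. By \eqref{basic} and \eqref{U}, $U''(0)=u''(0+)-c_1h(0)$. Apply \eqref{whitney} on $[0,\Lambda d]$, where $\Lambda\ge1$ is a constant. This gives
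$$|U''(0)|\lesssim\Lambda^{-1}|h|_*+\Lambda^\tau d^{\tau+1},$$
and it suffices to take $\Lambda$ large.

(b) Suppose that $\eta>d$ and $c_1c_2<0$. Integrate \eqref{basic} over $(0,1)$ against $\eta^{-1}e^{-t/\eta}$. Since $c_1=-c_2\eta$, the terms $c_1w'+c_2w$ contribute exactly $-c_2e^{-1/\eta}w(1)$. By equicontinuity and \eqref{U}, the term $k\star w$ contributes $U''(0)+o(1)|h|_*$ as $\eta\to0$. After one integration by parts, $u''$ contributes $O(\eta^{-1}\|u'\|_\infty)$, which is $O(d^{\tau+1})$ by \eqref{sup}. This proves \eqref{U2}.

(c) Suppose that $\eta>d$ and $c_1c_2>0$. Here we use the observations around time $1$. By \eqref{Gamma}, $\mu\Gamma_f(-\mu)=c_2(\eta-1/\mu)+O(\mu^{-2})$. For small $\eta$ there is thus $\mu\in[1/(2\eta),2/\eta]$ with $\Gamma_f(-\mu)=0$. Note that $\mu\le2/d$. By \eqref{Lx},
$$u'-f\star u_+-f\star U_-=-G_-\star h .$$
Integrate this over $(-\infty,1]$ against $e^{\mu(t-1)}$. Both $f\star U_-$ and $G_-\star h$ are supported in this half-line, so their integrals factorise, and the right side gives zero. We obtain the identity
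\begin{equation}\label{echo}
-e^{-\mu}\chi_f(-\mu)\int_{-\infty}^0e^{\mu t}U(t)\,dt
=u(1)-\mu\int_0^1e^{\mu(t-1)}u\,dt-\int_0^1e^{\mu(t-1)}(f\star u_+)\,dt .
\end{equation}

We bound the three terms on the right. The second term of $N_n$ gives $|Ju|\le\eps$ on $[0,T]$. So $f\star u_+$ has the primitive $f\star J(u_+)=O(\eps)$ there, and the last integral is $O(\eps)$ by parts. On $(1,T)$ we have $u'=f\star u_+$, so $u=u(1)+O(\eps)$ on this interval. Since $|\int_1^Tu|\le2\eps$ and $T>1$, it follows that $u(1)=O(\eps)$. The third term of $N_n$ gives $|\int_{1-t}^1u|\le\eps(d^{1/2}+td^{-1/2})$. By parts again, the middle term is $\lesssim\eps(\mu d^{1/2}+d^{-1/2})\lesssim\eps d^{-1/2}$.

On the left, $|e^{-\mu}\chi_f(-\mu)|\gtrsim1/\mu$ when $\cV$ is small, by \eqref{chi} and because $f_0(1)\ne0$. Moreover, by \eqref{U},
$$\mu^3\int_{-\infty}^0e^{\mu t}U(t)\,dt=\mu^2u(0)-\mu u'(0)+U''(0)+O(\mu^{-1}|h|_*).$$
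Hence
$$|U''(0)|\lesssim\mu^4\eps d^{-1/2}+\mu^2|u(0)|+\mu|u'(0)|+\eta|h|_* .$$
The first term is $\lesssim\eps d^{-9/2}\asymp d^{\tau+1}$, by the definition of $d_n$. The next two are $\lesssim d^{\tau+1}$ by \eqref{sup}. This proves \eqref{U2}.

\medskip\noindent\textit{Step 3: the size of the weak norm.} Let $\ell=\eps^{1/(s+7/2)}$. By \eqref{smooth} and \eqref{noise}, splitting the levels at $2^{-j}\asymp\ell$,
$$\|u\|_{W^2_{\bar p}}\lesssim\eps\ell^{-5/2}+(\eta+\ell)\ell^s\lesssim\eta\,\varphi_n(3)+\eps^{\frac{s+1}{s+7/2}} .$$
As $s\ge\tau$, the last term is at most $\eps^{(\tau+1)/(\tau+7/2)}\lesssim d^{\tau+1}$. Combining this with \eqref{weak}, and with \eqref{U2} for a small $\theta$, we get for both types
\begin{equation}\label{weaksize}
|h|_*\lesssim\eta\,\varphi_n(3)+d^{\tau+1}.
\end{equation}

\medskip\noindent\textit{Step 4: from the weak norm to $L^\rho$.} The functions $y_j=2^{2j}u_j/(\eta+2^{-j})$ satisfy the hypotheses of Lemma \ref{sum} with $\nu=3$. So $\sum_j\|y_j\|_\rho\lesssim\bar\varphi_n(3)$. For $\eta>0$ we have
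$$\|(Sv)'\|_\rho\lesssim\eta^{-1}\|v\|_\rho,\qquad(Sv)'=S(v')+c_1^{-1}v(t_0)\,e^{-|t-t_0|/\eta},$$
the second formula holding for $v\in W^1_\rho$. Differentiate \eqref{solve}. Apply the first formula to $\sum_{2^{-j}<\eta}u_j''$, and the second to the remaining part
$$v=\sum_{2^{-j}\ge\eta}u_j''-k\star w-c_2w(t_0).$$
By \eqref{block}, $|v(t_0)|\lesssim d^{\tau+1}+|h|_*$. Since $(k\star w)'=k\star h$, we obtain
$$h=\beta\,\eta^{-1}e^{-|t-t_0|/\eta}+\tilde h,\qquad|\beta|\lesssim d^{\tau+1}+|h|_*,\qquad\|\tilde h\|_\rho\lesssim\bar\varphi_n(3)+\|k\star h\|_\rho .$$
For $\eta=0$ we have $c_2h=u'''-k\star h$, and the same holds without the exponential term.

If $\eta\ge d$, the exponential term has $L^\rho$ norm at most $|\beta|\eta^{1/\rho-1}$. If $0<\eta<d$, let $I\subset[0,1]$ be the interval of length $d$ with endpoint $t_0$. Outside $I$ the exponential term has norm at most $|\beta|d^{1/\rho-1}$. On $I$, \eqref{whitney} gives
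$$\|h\|_{L^\rho(I)}\lesssim d^{1/\rho-1}\|h\|_{L^1(I)}+d^{\tau+1/\rho}\le d^{1/\rho-1}|\beta|+\|\tilde h\|_\rho+d^{\tau+1/\rho}.$$
In all cases, therefore,
$$\|h\|_\rho\lesssim\bar\varphi_n(3)+d^{\tau+1/\rho}+\max(\eta,d)^{1/\rho-1}|h|_*+\|k\star h\|_\rho .$$

Given $\theta>0$, we can shrink $\cV$ so that all the $k_f$, $f\in\cV$, are within $\theta$ of one smooth function in $L^1(-1,1)$. Young's inequality and an integration by parts then give $\|k\star h\|_\rho\le\theta\|h\|_\rho+C_\theta|h|_*$. For small $\theta$ the term $\theta\|h\|_\rho$ is absorbed on the left. Inserting \eqref{weaksize}, we conclude that $\|h\|_\rho\lesssim\bar\varphi_n(3)+d^{\tau+1/\rho}$.
\end{proof}

\subsubsection{Proof of Theorem \ref{upper}}

We first check that $EN_n(W)$ is bounded. For $V=W$ the $\xi_{j,k}$ are independent standard normal variables. The variables $A_j=2^{-j}\sum_k\exp(\xi_{j,k}^2/8)$ have bounded means and variances $O(2^{-j})$, so $E\sup_jA_j<\infty$. Since $|\xi|^r\le(4r)^{r/2}\exp(\xi^2/8)$, the first term of $N_n(W)$ is at most $2(1+\sup_jA_j)$. The second term is integrable. By Brownian scaling, the mean of the third is at most $E\sup_{t\ge0}|W(t)|/(1+t)<\infty$.

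By \eqref{estimator} and the triangle inequality, $N_n(J(X\star(\hat f_n-f)))\le\eps(2N_n(W)+1)$. By \eqref{Z}, replacing $X$ by $x_f$ changes the left side by at most $C\eps\sup_{[0,T]}|W|$. Put
$$\Xi=2R+1+2N_n(W)+C\sup_{[0,T]}|W| .$$
Then $E\,\Xi\lesssim1$, and $h=(\hat f_n-f)/\Xi$ satisfies $\|h\|\le1$ and $N_n(J(x_f\star h))\le\eps$.

For $R<R_3$, the compact set $M(R)$ is covered by finitely many of the neighbourhoods given by Proposition \ref{stability}. If $R<R_1$ all their centres are of type I, and if $R<R_2$ they are of type I or II. It remains to note that $\bar\varphi_n(2)\lesssim\varphi_n(3)$, and that $\bar\varphi_n(3)\lesssim b_n$ when the parameters are critical for $\nu=3$. \qed

\subsection{The examples}

\subsubsection{Proof of Corollary \ref{small}}

For $f_0=0$ we have $c_1=-F'(0)$, $c_2=-F''(0)$, $\chi_0(\lambda)=\lambda$ and $\Gamma_0(0)=-F(0)$. In the first two cases, Lemma \ref{kernel} shows that $0\notin\cD$ and that $0$ is of type I and II respectively. Apply Proposition \ref{stability} with radius $1$. The neighbourhood $\cV$ contains $M(R)$ for small $R$, so the upper bounds follow as in the proof of Theorem \ref{upper}. The lower bounds come from Theorem \ref{lower}, with $R_1=0$ in the second case.

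In the third case, either $c_1=c_2=0$, or $c_2\ne0$ and $0\in\cK\cap\cS$ with $g=0$. Lemmas \ref{twozeros} and \ref{layer} give $0\in\overline\cD$, so $R_3=0$. \qed

\subsubsection{Proof of Theorem \ref{example}}

Let $c_0>0$ be such that $\|f\|\ge c_0\|f\|_\infty$ on $B$, and let $\mathbf 1$ be the constant function. Let $\Phi$ be the probability density on $[0,1]$ proportional to $v^l(1-v)+\gamma v^3$. We choose the integer $l\ge4$ large and then $\gamma>0$ small, so that
\begin{gather}
\int_0^1\Phi f=1\ \text{ and }\ f(1)=0\quad\text{imply}\quad\|f\|\ge2A\|\mathbf 1\|,\label{P1}\\
0<\alpha:=\frac{\Phi(1)}{\sup_{\|f\|\le1}\int_0^1\Phi'f}<\frac{c_0}{A}.\label{P2}
\end{gather}
The first property can be achieved because $M(1)$ is equicontinuous and $\Phi$ concentrates near $1$. The second can be achieved because $\Phi(1)\to0$ as $\gamma\to0$, while the denominator has a positive limit.

For small $\kappa>0$ put $g_\kappa(v)=\kappa(1-v)$ and
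$$F(t)=\Phi'(-t)+a+bt ,$$
extended outside $[-1,0]$ by means of a fixed cutoff function. We determine $a$ and $b$ by requiring that $F+F\star g_\kappa$ and its derivative vanish at $0$. The matrix of this linear system is the identity plus $O(\kappa)$. Since $\Phi(0)=\Phi'(0)=\Phi''(0)=0$, its solution satisfies
$$a=-\kappa+O(\kappa^2),\qquad b=\kappa\Phi(1)+O(\kappa^2).$$
By \eqref{converse}, the weight $\kappa+\kappa^2(1-v)$ belongs to $\cK\cap\cS$. Also $\cK$ is the hyperplane $\int_0^1F(-v)f(v)\,dv=b$. Hence, as $\kappa\to0$,
\begin{equation}\label{easy}
\limsup R_2/\kappa\le\|\mathbf 1\|,\qquad\inf_{f\in\cK}\|f\|/\kappa\to\alpha .
\end{equation}

Now let $\kappa\to0$ along a sequence, and let $f=f_\kappa\in(\cK\cap\cS)\cup\cD$ satisfy $\|f\|=O(\kappa)$. Then $c_1=O(\kappa)$ and $c_2\to-\Phi'''(0)\ne0$. Along a subsequence $f/\kappa$ converges uniformly to some $\tilde f$, with $\|\tilde f\|\le\liminf\|f\|/\kappa$.

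We locate the possible common zeros of $\chi_f$ and $\Gamma_f$. Fix $\Lambda$ so large that $|\omega'|\le|c_2|/2$ in \eqref{Gamma} for $|\lambda|\ge\Lambda$ and all small $\kappa$. Then $c_1+c_2z+\omega(z)$ is injective on the convex set $\{|z|\le1/\Lambda,\ \operatorname{Re}z\le0\}$. So $\Gamma_f$ has at most one zero with $|\lambda|\ge\Lambda$ and $\operatorname{Re}\lambda\le0$, and it has none if $c_1=0$. If this zero exists it is simple, and by conjugation it is real. It equals $-\mu$ with $\mu\ge|c_2/(2c_1)|\gtrsim1/\kappa$.

By Rouch\'e's theorem, $\chi_f$ has exactly one zero $\lambda_0$ in $|\lambda|\le\Lambda$. It is simple and $O(\kappa)$, and all the other zeros have negative real part. Thus the only possible common zeros are $\lambda_0$ and $-\mu$, each with multiplicity one. By Lemma \ref{kernel}, $\lambda_0$ is a common zero in all cases. If $f\in\cD$, then $-\mu$ exists and is a common zero too.

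At a zero $\lambda_0$ of $\chi_f$, an integration by parts and Fubini's theorem give
$$-\Gamma_f(\lambda_0)=F(0)+\int_0^1f(v)\int_{-v}^0e^{-\lambda_0(v+t)}F(t)\,dt\,dv=-\kappa+\int_0^1\Phi f+O(\kappa^2).$$
Hence $\int_0^1\Phi\tilde f=1$, and so $\|\tilde f\|\ge c_0$. If $f\in\cD$ along the sequence, divide \eqref{chi} at $\lambda=-\mu$ by $\kappa$. Since $\mu\gtrsim1/\kappa$, this gives $\tilde f(1)=0$, and then $\|\tilde f\|\ge2A\|\mathbf 1\|$ by \eqref{P1}. We have shown that
$$\liminf R_2/\kappa\ge c_0,\qquad\liminf R_3/\kappa\ge2A\|\mathbf 1\| .$$
With \eqref{easy} and \eqref{P2}, this gives $R_1/\kappa\to\alpha>0$, and $R_2>AR_1$ and $R_3>AR_2$ for all small $\kappa$. \qed

\end{document}
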